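# ALTERNATING PROXIMAL ALGORITHMS WITHOUT MAXIMALITY OR CLOSED RANGE. SHARP LIMITS OF ERGODIC CONVERGENCE

Claude

*Autonomous unpublished manuscript*

**Abstract.** Let $M,N$ be maximal monotone operators on real Hilbert spaces, coupled by a linear constraint $Ax=By$, and let $(\gamma_n)\in l^2\setminus l^1$. The weighted averages of the alternating proximal algorithm are known to converge weakly if the coupled inclusion has a solution, its operator is maximal, and $R(A)+R(B)$ is closed. We study how far the last two assumptions can be relaxed.

Take first $A=B=I$ in $\mathbb R^d$, which includes Passty's scheme, and prescribe the closures $C,D$ of the two domains. The averages converge for all such $M,N$ with $(M+N)^{-1}0\neq\emptyset$ if and only if $\operatorname{ri}C\cap\operatorname{ri}D\ne\emptyset$ or $\dim(C\cap D)\le1$. If $M+N$ has a zero and its closure is maximal, they converge for $d\le3$, but may diverge for $d=4$ and for linear operators in infinite dimension.

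For general $A,B$ with $\dim(R(A)\cap R(B))\ge2$ and positive costs-to-move, the averages converge weakly for all bounded linear monotone $M,N$ if and only if $R(A)+R(B)$ is closed. This applies to the trace operators of domain decomposition.

*Key words and phrases.* Alternating proximal algorithm, Passty's theorem, ergodic convergence, maximal monotone operators, qualification conditions, domain decomposition.

## 1. Introduction

Consider maximal monotone operators $M$ and $N$ on real Hilbert spaces $\mathcal X$ and $\mathcal Y$, and bounded linear maps $A,B$ from these spaces into a Hilbert space $\mathcal Z$. Writing $\mathcal N_C$ for the normal cone operator of a convex set $C$, put
$$\mathcal V=\{(x,y):Ax=By\},\qquad \mathbf M(x,y)=Mx\times Ny,\qquad \mathbf T=\mathbf M+\mathcal N_{\mathcal V}.$$
To find a zero of $\mathbf T$, Attouch, Cabot, Frankel and Peypouquet [2] combined the costs-to-move of [1] with a vanishing sequence $\gamma_n>0$:
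$$(\mathcal A)\qquad\begin{cases}0\in\gamma_{n+1}Mx_{n+1}+A^*(Ax_{n+1}-By_n)+\alpha(x_{n+1}-x_n),\\ 0\in\gamma_{n+1}Ny_{n+1}-B^*(Ax_{n+1}-By_{n+1})+\nu(y_{n+1}-y_n).\end{cases}$$
Here $\alpha,\nu>0$. Under *strong coupling*, meaning $\mathcal X=\mathcal Y=\mathcal Z$ and $A=B=I$, we allow all $\alpha,\nu\ge0$. The choice $\alpha=\nu=0$ then gives Passty's product of resolvents. The averages are
$$\widetilde x_n=\frac1{\sigma_n}\sum_{k=1}^n\gamma_kx_k,\qquad \widetilde y_n=\frac1{\sigma_n}\sum_{k=1}^n\gamma_ky_k,\qquad \sigma_n=\sum_{k=1}^n\gamma_k .$$

**Theorem A** ([2, Theorem 3.5]). *Let $\alpha,\nu>0$, $(\gamma_n)\in l^2\setminus l^1$ and $\mathbf T^{-1}0\ne\emptyset$. If $\mathbf T$ is maximal and $R(A)+R(B)$ is closed, then $(\widetilde x_n,\widetilde y_n)$ converges weakly to a zero of $\mathbf T$.*

Passty's theorem [11] is the corresponding statement for his scheme, with $M+N$ maximal. There are reasons to hope that both structural assumptions can be weakened.

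a) *Maximality.* Some form of it is also assumed in later ergodic theorems [3, 5]; see [10] for the extended sum. Yet it plays no role in the boundedness of the iterates [2, Proposition 3.2]. Nor is it needed for strongly monotone operators, or for approaching the solution set in inf-compact minimization [2, Remarks 3.7 and 5.6]. For densely defined linear operators, the product formula on bounded time intervals only requires the *closure* of $M+N$ to be maximal [7].

b) *Closed range.* This assumption fails for the trace operators used in domain decomposition. For minimization problems, [2, Proposition 4.3 and Theorem 4.4] replace it by the existence of one Lagrange multiplier. Bounded linear monotone operators are a natural test of whether the same can be done in Theorem A: for them $\mathbf T$ is maximal, and $0$ is a solution with multiplier $0$.

We show that these relaxations are possible only in a few low-dimensional cases, which we identify. The following statements hold for each $(\gamma_n)\in l^2\setminus l^1$.

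1. Under strong coupling in $\mathbb R^d$, we determine the domains for which the existence of a zero of $M+N$ guarantees ergodic convergence (Theorem 4.3). In the plane the averages always converge. In $\mathbb R^3$ their cluster set can be a circle, even when $M$ and $N$ have a common zero which is the only zero of their sum.
2. If in addition the closure of $M+N$ is maximal, the averages converge for $d\le3$, and may diverge for $d=4$ (Theorems 5.1 and 5.2). In infinite dimension they may diverge for linear $M,N$ such that the closure of $M+N$ is an orthogonal projection (Theorem 5.3).
3. For every pair $A,B$ with $\dim(R(A)\cap R(B))\ge2$, closedness of $R(A)+R(B)$ is necessary for Theorem A to hold on bounded linear operators (Corollary 6.2).

Each of these counterexamples works simultaneously for all steps in a prescribed band $\underline\gamma_n\le\gamma_n\le\overline\gamma_n$, where $\underline\gamma\notin l^1$ and $\overline\gamma\in l^2$. An example is $n^{-1}\le\gamma_n\le n^{-0.51}$. Adaptive choices within the band therefore do not help. The operators do depend on the band.

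All the constructions use one mechanism. In convex minimization, a multiplier at one solution is a multiplier at every solution. For monotone operators this is false. As a result, one can add a small term that pulls the iterates to a chosen line and becomes harmless once the steps are small enough. Successive terms then project the iterates on slowly turning lines.

That such projections lose little norm is a classical idea, used for instance in [8, 9], and our induction is a gliding hump argument. Nonconvergent trajectories of other methods are constructed in [6, 14]. The Cesàro means in [4] fail to converge strongly but do converge weakly. To our knowledge, the results listed above are new.

Section 2 fixes the notation and Section 3 establishes the steering principle behind the examples. Section 4 treats strong coupling with prescribed domains, and Section 5 treats sums with maximal closure. Section 6 deals with the closed range condition and domain decomposition.

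## 2. Setting and notations

We write $\mathbf x=(x,y)$ and $\mathbf A\mathbf x=Ax-By$. Thus $\mathcal V=\ker\mathbf A$ and $\mathbf A^*\zeta=(A^*\zeta,-B^*\zeta)$. A *multiplier* at $\mathbf a\in\mathcal V$ is a vector $\zeta\in\mathcal Z$ with $\mathbf A^*\zeta\in\mathbf M\mathbf a$. For $n\ge1$, let $\mathbf m_n\in\mathbf M\mathbf x_n$ be the element selected by $(\mathcal A)$. Set
$$Q(x,y)=\alpha\|x\|^2+\nu\|y\|^2+\|By\|^2,\qquad h_n(\mathbf a)=Q(\mathbf x_n-\mathbf a).$$
A *line* is a one-dimensional linear subspace. A *continuum* is a nonempty compact connected set. We denote by $g\wedge f$ the skew operator $x\mapsto\langle g,x\rangle f-\langle f,x\rangle g$.

The following estimates are essentially those of [2, Lemma 3.1].

**Lemma 2.1.** *For every $\mathbf a\in\mathcal V$,*
$$h_{n+1}(\mathbf a)-h_n(\mathbf a)+\|Ax_{n+1}-By_n\|^2+\|\mathbf A\mathbf x_{n+1}\|^2+2\gamma_{n+1}\langle\mathbf m_{n+1},\mathbf x_{n+1}-\mathbf a\rangle\le0.\tag{1}$$
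*If $\zeta$ is a multiplier at $\mathbf a$, then*
$$h_n(\mathbf a)\le h_l(\mathbf a)+\|\zeta\|^2\sum_{j>l}\gamma_j^2\qquad(l\le n).\tag{2}$$
*If $0\in\mathbf M0$, then $h_n(0)$ is nonincreasing, $\langle\mathbf m_n,\mathbf x_n\rangle\ge0$, and*
$$\sum_{n\ge1}\big(\|\mathbf A\mathbf x_n\|^2+2\gamma_n\langle\mathbf m_n,\mathbf x_n\rangle\big)\le h_0(0).\tag{3}$$

*Proof.* Let $\mathbf a=(a,a')$. Take the scalar products of the two inclusions with $2(x_{n+1}-a)$ and $2(y_{n+1}-a')$. Expand them using
$$2\langle u-v,u-w\rangle=\|u-v\|^2+\|u-w\|^2-\|v-w\|^2,$$
and add. Since $Aa=Ba'$, the left side of (1) equals $-\alpha\|x_{n+1}-x_n\|^2-\nu\|y_{n+1}-y_n\|^2$.

If $\zeta$ is a multiplier, monotonicity gives $\langle\mathbf m_{n+1},\mathbf x_{n+1}-\mathbf a\rangle\ge\langle\zeta,\mathbf A\mathbf x_{n+1}\rangle$. Young's inequality then yields (2). The last assertion follows from (1) with $\mathbf a=0$. □

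Throughout, we fix positive sequences $\underline\gamma\le\overline\gamma$ with $\underline\gamma\notin l^1$ and $\overline\gamma\in l^2$, and put
$$\mathcal G=\prod_{n\geq 1}[\underline\gamma_n,\overline\gamma_n],\qquad \tau_l=\sum_{j>l}\overline\gamma_j^{\,2}.$$
The band $\mathcal G$ is compact in the product topology. It may consist of a single, arbitrary sequence of $l^2\setminus l^1$.

## 3. A steering principle

Let $(\mathcal H,|\cdot|)$ be a Hilbert space and $E\subset\mathcal H$ a finite-dimensional subspace. Let $X_0$ be a compact set of initial data and $\Xi=\mathcal G\times X_0$. Let $\mathfrak P$ be a complete metric space, whose points stand for problems. We are given continuous maps
$$w_n:\mathfrak P\times\Xi\to\mathcal H\qquad\text{with}\qquad |w_{n+1}|\le|w_n|,$$
and we write $\widetilde w_n$ for their weighted averages.

We are also given a tree with root $\pi_0$, each node of which carries a point of $\mathfrak P$. In the applications a node is a finite sum, and its children are obtained by adding one term. Our hypothesis is the following.

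**(H)** For every node $\pi$ there is $c(\pi)\ge0$ with the following property. Given a line $L\subset E$, an open set $U\ni\pi$, a number $\delta>0$ and $m\in\mathbb N$, some child $\pi'\in U$ of $\pi$ satisfies, for all $\xi\in\Xi$ and with $w_n=w_n(\pi',\xi)$:

- (H1) $|w_n-a|^2\le|w_l-a|^2+c(\pi)\tau_l$ for all $l\le n$ and all $a\in L$ with $|a|\le2$;
- (H2) $d(w_l,L)^2<\delta$ for some $l\ge m$.

*Remark 3.1.* If $O\subset\mathfrak P\times\Xi$ is open, then $\{\pi:\{\pi\}\times\Xi\subset O\}$ is open, because $\Xi$ is compact. In particular, the problems satisfying (H2) for all $\xi$ form an open set.

**Proposition 3.2.** *Assume (H). Let $\Sigma$ be a continuum in the unit sphere of $E$ and let $u_0\in\Sigma$. Suppose that $|w_n(\pi_0,\xi)-u_0|<1/10$ for all $n$ and $\xi$. Then some branch $(\pi_k)$ of the tree converges to a problem $\pi$, as close to $\pi_0$ as desired, with the following property. For each $\xi\in\Xi$ there is $r>0$ such that $(w_n(\pi,\xi))$ and $(\widetilde w_n(\pi,\xi))$ are relatively compact and both have cluster set $r\Sigma$.*

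*Proof.* We first choose unit vectors $u_k\in E$ with cluster set $\Sigma$, such that the numbers $\vartheta_k=|u_k-u_{k-1}|$ satisfy $\sum\vartheta_k^2\le1/100$. For each $j$, the continuum $\Sigma$ contains a finite $1/j$-dense chain from $u_0$ to $u_0$ with steps shorter than $1/j$. Concatenate these chains. Then subdivide the $i$-th step along its great circle arc, so finely that it contributes at most $2^{-i}/100$ to the sum. Put $L_k=\mathbb Ru_k$ and $\delta_k=2^{-k}/100$.

For integers $n_0<n_1<\cdots$, consider the following conditions on a problem, required for all $\xi$. Condition $(C_0)$ is $|w_{n_0}-u_0|<1/10$. For $k\ge1$, condition $(C_k)$ consists of
$$|w_n-a|^2<|w_{n_{k-1}}-a|^2+\delta_k\qquad(n_{k-1}\le n\le n_k,\ a\in L_k,\ |a|\le2),\tag{4}$$
$$d(w_{n_k},L_k)^2<2\delta_k.\tag{5}$$
By compactness, each $(C_k)$ defines an open subset of $\mathfrak P$.

**Claim 3.3.** *One can choose $(n_k)$ and a branch whose limit, as close to $\pi_0$ as desired, satisfies every $(C_k)$, in such a way that*
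$$\sum_{j\le n_{k-1}}\overline\gamma_j\le\delta_k\sum_{j\le n_k}\underline\gamma_j\qquad(k\ge1).\tag{6}$$

*Proof of Claim 3.3.* Choose $n_0$ with $c(\pi_0)\tau_{n_0}<\delta_1$. Choose an arbitrarily small open ball $U_0$ around $\pi_0$ on whose closure $(C_0)$ holds.

Suppose that $\pi_{k-1}\in U_{k-1}$ and $n_{k-1}$ are constructed, with $c(\pi_{k-1})\tau_{n_{k-1}}<\delta_k$. Let $\pi_k$ be the child given by (H) for $L_k$, $U_{k-1}$, $\delta_k$ and $m=n_{k-1}$. By (H1), it satisfies (4) for all $n\ge n_{k-1}$.

By compactness of $\Xi$, the index $l$ in (H2) can be bounded independently of $\xi$. The projection $a$ of $w_l$ on $L_k$ satisfies $|a|\le|w_{n_0}|<2$. Applying (H1) to this point gives $d(w_n,L_k)^2<2\delta_k$ for all $n\ge l$. Hence $\pi_k$ satisfies $(C_k)$ for every sufficiently large $n_k$.

Choose $n_k$ so large that (6) holds as well and $c(\pi_k)\tau_{n_k}<\delta_{k+1}$. Then choose an open ball $U_k$ around $\pi_k$, of radius at most $2^{-k}$, whose closure lies in $U_{k-1}$ and satisfies $(C_k)$. By completeness, $(\pi_k)$ converges to a point of $\bigcap_k\overline{U_k}$. □

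Fix this limit and $\xi\in\Xi$. Put $v_k=w_{n_k}$ and $D_k=|v_k-u_k|^2$. Write $v_k=\lambda_ku_k+b_k$ with $b_k\perp u_k$, so that $|\lambda_k|\le2$. Apply (4) with $a=u_k$. Since $\langle u_{k-1},u_{k-1}-u_k\rangle=\vartheta_k^2/2$, we get
$$D_k\le D_{k-1}+2\langle v_{k-1},u_{k-1}-u_k\rangle+\delta_k\le D_{k-1}+3\vartheta_k^2+|b_{k-1}|^2+\delta_k .$$
Now $|b_0|^2\le D_0<1/100$, and $|b_k|^2<2\delta_k$ for $k\ge1$ by (5). It follows that $D_k\le8/100<1/9$, and hence $\lambda_k>2/3$.

Let $r=\lim|w_n|\in[2/3,2]$. Since $b_k\to0$, we have $v_k-ru_k\to0$. Applying (4) with $a=ru_k$ gives
$$\max_{n_{k-1}\le n\le n_k}|w_n-ru_k|\to0 .$$
For $n$ in this range, (6) shows that the indices $j\le n_{k-2}$ carry at most the fraction $\delta_{k-1}$ of the weight in $\widetilde w_n$. The other indices satisfy $|w_j-ru_k|=o(1)$ uniformly. So the last display also holds for $\widetilde w_n$, and the proposition follows. □

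## 4. Strong coupling: the exact condition on the domains

In Sections 4 and 5, $A=B=I$ and $\alpha,\nu\ge0$. We put $S=(M+N)^{-1}0$ and $h_n(a)=h_n(a,a)$. A multiplier at $a$ is now a vector $\zeta\in Ma$ with $-\zeta\in Na$. We write $\overline{M+N}$ for the operator whose graph is the closure of the graph of $M+N$, and $S'$ for its set of zeros.

### 4.1. Preliminaries

**Lemma 4.1.** *Let $\mathcal X=\mathbb R^d$, $(\gamma_n)\in l^2\setminus l^1$ and $S\neq\emptyset$.*

*(i) The iterates are bounded, $x_n-y_n\to0$, $y_{n+1}-y_n\to0$, and $\|y_n-a\|$ converges for each $a\in S$. The cluster set of $(y_n)$ is a continuum contained in $\overline{\operatorname{dom}M}\cap\overline{\operatorname{dom}N}$.*

*(ii) If all cluster points of $(\widetilde y_n)$ lie in the closure of $S$, then $(\widetilde x_n)$ and $(\widetilde y_n)$ converge to the same limit.*

*(iii) Suppose that $\overline{M+N}$ is maximal. Let $m_i<n_i$ and $\ell_i=\sigma_{n_i}-\sigma_{m_i}$. If $\ell_i\to\infty$, the cluster points of the means $\ell_i^{-1}\sum_{m_i<j\le n_i}\gamma_jy_j$ lie in $S'$. If $(\ell_i)$ is bounded and $m_i\to\infty$, then $\limsup_i\,(h_{n_i}(b)-h_{m_i}(b))\le0$ for every $b\in S'$.*

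*Proof.* Let $p\in Ma$, $q\in Na$ and $a^*=p+q$. By monotonicity, the scalar product in (1) is at least $\langle a^*,y_{n+1}-a\rangle+\langle p,x_{n+1}-y_{n+1}\rangle$. Hence
$$h_{n+1}(a)-h_n(a)+\|x_{n+1}-y_n\|^2+\tfrac12\|x_{n+1}-y_{n+1}\|^2+2\gamma_{n+1}\langle a^*,y_{n+1}-a\rangle\le2\gamma_{n+1}^2\|p\|^2.\tag{7}$$
Taking $a^*=0$ gives (i), since a bounded sequence in $\mathbb R^d$ with vanishing increments has a connected cluster set.

By (i), $\langle y_n,a-a'\rangle$ converges for all $a,a'\in S$. The difference of two cluster points of $(\widetilde y_n)$ is therefore orthogonal to $S-S$. This proves (ii).

For (iii), sum (7) over $m_i\le n<n_i$. If $\ell_i\to\infty$, divide by $\ell_i$. Any cluster point $y$ of the means then satisfies $\langle a^*,a-y\rangle\ge0$ on the graph of $M+N$. This extends to the closure of the graph, so $y\in S'$ by maximality. In the other case we obtain
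$$\limsup_i\,(h_{n_i}(a)-h_{m_i}(a))\le2\|a^*\|\,\sup_i\ell_i\,\sup_j\|y_j-a\|,$$
and we let $(a,a^*)\to(b,0)$. □

We now place the algorithm in the framework of Section 3. Let $\mathcal X$ be separable, and let $\mathfrak P$ be the set of pairs of maximal monotone operators with $0\in M0\cap N0$. Write $J^M_\lambda=(I+\lambda M)^{-1}$, and give $\mathfrak P$ the topology of pointwise convergence of $J_1^M$ and $J_1^N$. By Minty's theorem, these resolvents are exactly the firmly nonexpansive maps fixing $0$. Hence $\mathfrak P$ is completely metrizable.

Nonexpansiveness of resolvents gives the following standard facts.

- $M_j\to M$ if and only if every point of $\operatorname{gph}M$ is a limit of points of $\operatorname{gph}M_j$. It suffices to check this on a dense subset of $\operatorname{gph}M$.
- If $M_j\to M$, every limit of points of $\operatorname{gph}M_j$ belongs to $\operatorname{gph}M$.
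- The map $(M,\lambda,x)\mapsto J_\lambda^Mx$ is continuous for $\lambda>0$.

The algorithm reads
$$x_{n+1}=J^M_{\gamma_{n+1}/(1+\alpha)}\Big(\frac{y_n+\alpha x_n}{1+\alpha}\Big),\qquad y_{n+1}=J^N_{\gamma_{n+1}/(1+\nu)}\Big(\frac{x_{n+1}+\nu y_n}{1+\nu}\Big).$$
Therefore
$$w_n=(1+\alpha+\nu)^{-1/2}\big(\sqrt\alpha\,x_n,\sqrt{1+\nu}\,y_n\big)\in\mathcal H=\mathcal X^2$$
depends continuously on all the data. We embed $\mathcal X$ isometrically in $\mathcal H$ by the same formula with $x_n=y_n=a$. Then $|w_n-a|^2=h_n(a)/(1+\alpha+\nu)$. By Lemma 2.1, $|w_n|$ is nonincreasing, and $w_n-x_n$ and $w_n-y_n$ tend to $0$.

**Lemma 4.2.** *Suppose that for every node $\pi$ there is $\beta\geq0$ with the following property. For every line $L\subset E$ and every open $U\ni\pi$, there are children $\pi^t$ converging, as $t\to\infty$, to some $\pi^\infty\in U$, such that:*

*(a) for each $\pi^t$, every $a\in L$ with $\|a\|\le2$ has a multiplier of norm at most $\beta$;*

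*(b) every sequence generated by $\pi^\infty$ with steps in $\mathcal G$ satisfies $\liminf d(x_n,L)=0$.*

*Then (H) holds.*

*Proof.* By (2), every $\pi^t$ satisfies (H1) with $c(\pi)=\beta^2$. By (b), $\pi^\infty$ satisfies (H2). By Remark 3.1, $\pi^t$ lies in $U$ and satisfies (H2) for large $t$. □

### 4.2. The characterization

Let $C,D\subset\mathbb R^d$ be closed convex sets with $K=C\cap D\ne\emptyset$. Call a pair of maximal monotone operators *admissible* if $\overline{\operatorname{dom}M}=C$, $\overline{\operatorname{dom}N}=D$ and $S\neq\emptyset$.

**Theorem 4.3.** *Let $(\gamma_n)\in l^2\setminus l^1$.*

*(i) The averages converge to a point of $S$ for every admissible pair and every initial point if and only if $\operatorname{ri}C\cap\operatorname{ri}D\ne\emptyset$ or $\dim K=0$.*

*(ii) The averages converge for every admissible pair and every initial point if and only if $\operatorname{ri}C\cap\operatorname{ri}D\ne\emptyset$ or $\dim K\le1$.*

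By Lemma 4.1, the cluster set of the iterates is always a continuum on a sphere centered at a solution. The next result, which gives the necessity in Theorem 4.3, shows that any shape can occur.

**Theorem 4.4.** *Assume that $\operatorname{ri}C\cap\operatorname{ri}D=\emptyset$ and $\dim K\ge1$. Let $\bar x\in\operatorname{ri}K$, and let $\Sigma$ be a continuum in the unit sphere of $E=\operatorname{span}(K-\bar x)$. There are an admissible pair with*
$$0\in M\bar x\cap N\bar x,\qquad S=\{\bar x\},$$
*and a set $X_0$ of initial points with nonempty interior, with the following property. For every $\gamma\in\mathcal G$ and every initial point in $X_0$, there is $r>0$ such that $(x_n)$, $(y_n)$, $(\widetilde x_n)$ and $(\widetilde y_n)$ all have cluster set $\bar x+r\Sigma$.*

*Proof.* Translations and dilations, with the operators conjugated accordingly, preserve the algorithm. We may thus assume that $\bar x=0$ and that $K$ contains the ball of radius $2$ in $E$.

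Convex sets with disjoint relative interiors can be properly separated [12, Theorem 11.3]. So there is a unit vector $e$ with $\langle e,\cdot\rangle\ge0$ on $C$ and $\langle e,\cdot\rangle\le0$ on $D$, such that one of the two sets is not contained in $e^\perp$. The conditions of Lemma 4.2 are symmetric in $M$ and $N$, because $x_n-y_n\to0$, and so is estimate (3). We may therefore assume that $C\not\subset e^\perp$.

Write $x=s+ze$ with $s\perp e$. Then $E\subset e^\perp$, and $C_+=C\cap\{z>0\}$ is dense in $C$. For a subspace $L\subset e^\perp$, let $b_L(x)$ be the component of $s$ orthogonal to $L$. For $t>0$, consider on $\{z\ge0\}$ the function
$$\tfrac12\|b_L(x)\|^2-\tfrac12\big(\|b_L(x)\|-tz\big)_+^2 .$$
It is convex in $s$, being a Huber function, and concave in $z$. Its saddle operator is therefore monotone on $\{z\ge0\}$. This operator is the continuous map
$$F_{L,t}(x)=\Pi_{tz}\,b_L(x)-t\big(\|b_L(x)\|-tz\big)_+\,e,$$
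where $\Pi_\rho$ is the projection on the closed ball of center $0$ and radius $\rho$. In particular,
$$F_{L,t}(x)=-t\|b_L(x)\|\,e\ \text{ if }z=0,\qquad F_{L,t}(x)=b_L(x)\ \text{ if }tz\ge\|b_L(x)\|.\tag{8}$$

The nodes of depth $k$ of our tree are the pairs $(\mathcal N_C+F_k,\mathcal N_D)$, where
$$F_k=\sum_{j=1}^k\big(\varepsilon_jF_{L_j,t_j}+t_j^{-1}F_{\{0\},t_j}\big),\qquad 0<\varepsilon_j\le2^{-j},\quad t_j\ge2^j,$$
and the $L_j$ are lines in $E$. They belong to $\mathfrak P$, because $\mathcal N_C+F$ is maximal whenever $F$ is continuous and monotone on $C$ [13, Example 12.48].

**Claim 4.5.** *This tree satisfies (H).*

*Proof of Claim 4.5.* Given a node of depth $k$, a line $L$ and an open neighborhood $U$, put
$$G^t=F_k+\varepsilon F_{L,t}+t^{-1}F_{\{0\},t},\qquad G^\infty=F_k+\varepsilon b_L .$$
Let $\pi^t=(\mathcal N_C+G^t,\mathcal N_D)$ for $2^{k+1}\le t\le\infty$. Fix $\varepsilon\in(0,2^{-k-1}]$ so small that $\pi^\infty\in U$.

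We check that $\pi^t\to\pi^\infty$. Fix $v$ and let $x^t=(I+\mathcal N_C+G^t)^{-1}v$. Then $\|x^t\|\le\|v\|$ and
$$\langle v-x^t-G^t(u),x^t-u\rangle\ge0\qquad(u\in C).$$
By (8), $G^t\to G^\infty$ pointwise on $C_+$. Any cluster point $x\in C$ of $(x^t)$ thus satisfies $\langle v-x-G^\infty(u),x-u\rangle\ge0$ for $u\in C_+$, and by continuity for all $u\in C$. Replace $u$ by $x+\lambda(u-x)$, divide by $\lambda$ and let $\lambda\downarrow0$. This gives $v-x-G^\infty(x)\in\mathcal N_C(x)$, which identifies $x$ as the required resolvent.

Let $a\in L$ with $\|a\|\le2$. By (8), $G^t(a)=F_k(a)-\|a\|e$ is a nonpositive multiple of $e$, of norm at most
$$\beta=2+2\sum_{j\le k}(\varepsilon_jt_j+1).$$
Since $e\in\mathcal N_D(a)$, it is a multiplier at $a$. This is condition (a) of Lemma 4.2.

For $\pi^\infty$, estimate (3) gives $\sum\gamma_n\|b_L(x_n)\|^2<\infty$, so $\liminf\|b_L(x_n)\|=0$. Moreover, $0\le\langle e,x_n\rangle\le\|x_n-y_n\|\to0$. Since $d(x,L)^2=\|b_L(x)\|^2+z^2$, condition (b) holds. □

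Fix $u_0\in\Sigma$, and let $X_0$ consist of the pairs $(x_0,y_0)$ whose components are both at distance at most $1/20$ from $u_0$. The root $(\mathcal N_C,\mathcal N_D)$ has multiplier $0$ at $u_0$, so its iterates satisfy $|w_n-u_0|\le1/20$ by (2). Proposition 3.2 gives a branch whose limit $(M,\mathcal N_D)$ has the announced cluster sets.

**Claim 4.6.** *We have $\operatorname{dom}M=C_+\cup\{0\}$.*

*Proof of Claim 4.6.* The resolvents along the branch take values in $C$, so $\operatorname{dom}M\subset C$. On $\{z>0\}$, the maps $F_k$ converge locally uniformly to a map $F$, since their components along $e$ form a locally finite sum. Denoting by $P_0$ the projection on $e^\perp$, we have
$$\|P_0F(x)\|\le\sum_{j\ge1}2^{1-j}\min(\|s\|,t_jz),\qquad\langle F(x),e\rangle\le-\sum_{j\ge1}(\|s\|-t_jz)_+ .\tag{9}$$
Passing to the limit in the graphs gives $F(x)\in Mx$ for $x\in C_+$.

Suppose that $p\in Mx$ for some nonzero $x\in C\cap e^\perp$. Pick $u\in C_+$. By monotonicity,
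$$\langle F(x+\lambda(u-x)),u-x\rangle\ge\langle p,u-x\rangle\qquad(0<\lambda\le1).$$
By (9), the left side tends to $-\infty$ as $\lambda\downarrow0$, a contradiction. □

Hence $\overline{\operatorname{dom}M}=C$ and $\operatorname{dom}M\cap D=\{0\}$. The pair is admissible and $S=\{0\}$. □

*Proof of Theorem 4.3.* If $\operatorname{ri}C\cap\operatorname{ri}D\neq\emptyset$, then $M+N$ is maximal [13, Theorem 12.41 and Corollary 12.44]. Thus $S'=S$, and Lemma 4.1 (iii) with $m_i=0$, followed by (ii), gives the known convergence to a point of $S$.

If $\dim K\le1$, the cluster set of $(y_n)$ is a connected subset of the intersection of $K$ with a sphere. It is therefore a single point, and the iterates themselves converge. If $\dim K=0$, then $S=K$, so the limit belongs to $S$.

For necessity, apply Theorem 4.4 with $\mathcal G=\{\gamma\}$. Take $\Sigma$ to be a point in (i) and a circle in (ii). □

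**Corollary 4.7.** *Let $(\gamma_n)\in l^2\setminus l^1$. The condition $S\ne\emptyset$ guarantees convergence of the averages in $\mathbb R^d$ if and only if $d\le2$.*

*Proof.* If the relative interiors are disjoint, $K$ lies in a hyperplane, so $\dim K\le d-1$. For $d\ge3$, take for $C$ a half-space and for $D$ its boundary. □

## 5. Further results for sums with maximal closure

In Theorem 4.4 the domain of $M+N$ is a single point. We now assume that $M+N$ fails to be maximal only because its graph is not closed. This gains exactly one dimension.

### 5.1. Finite dimension

**Theorem 5.1.** *Let $d\le3$ and $(\gamma_n)\in l^2\setminus l^1$. If $S\ne\emptyset$ and $\overline{M+N}$ is maximal, then the averages converge to a point of $S'$.*

*Proof.* By Lemma 4.1 (iii), the cluster points of the averages lie in the closed convex set $S'$. We may assume that $0\in S$. Let $C,D$ be the closures of the domains. By Theorem 4.3, we may also assume that $d=3$, that $\langle e,\cdot\rangle$ is nonnegative on $C$ and nonpositive on $D$ for some unit vector $e$, and that $K$ spans the plane $e^\perp$. Note that $S'\subset K$. If $S'=\{0\}$, there is nothing more to prove.

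*Case $\dim S'=2$.* Let $b\in\operatorname{ri}S'$, and let $(a,a^*)\in\operatorname{gph}(M+N)$ be close to $(b,0)$. Then $a\in\operatorname{ri}S'$, and monotonicity against $S'\times\{0\}$ forces $a^*\in\mathbb Re$. Maximality of $M$ and $N$ gives $Ma-\mathbb R_+e\subset Ma$ and $Na+\mathbb R_+e\subset Na$. Hence $a\in S$. Thus $S$ is dense in $S'$, and Lemma 4.1 (ii) applies.

*Case $\dim S'=1$.* Fix $b\in S'\setminus\{0\}$. Let $\eta_n,\eta_n'$ be the coordinates of $y_n$ along an orthonormal basis of $e^\perp$ whose first vector is $b/\|b\|$. By Lemma 4.1 (i), $\eta_n^2+\eta_n'^2\to r^2$ for some $r\ge0$.

Suppose that $(y_n)$ diverges. Its cluster set then contains a nontrivial arc, so we can choose
$$-r\le\liminf\eta_n<c_1<c_2<\limsup\eta_n\le r.$$
There are $m_i<n_i$ tending to infinity with $\eta_{m_i}\ge c_2$, $\eta_{n_i}\le c_1$, and $c_1<\eta_j<c_2$ for $m_i<j<n_i$. The increments of $(y_n)$ tend to $0$. So, for large $i$, the coordinate $\eta'_j$ has constant sign on $[m_i,n_i]$, and its absolute value there exceeds a fixed positive number.

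The means over these windows therefore have no cluster point in $S'\subset\mathbb Rb$. By the first part of Lemma 4.1 (iii), $(\ell_i)$ is bounded. But
$$h_{n_i}(b)-h_{m_i}(b)\to2(1+\alpha+\nu)\|b\|(c_2-c_1)>0,$$
which contradicts the second part. Hence $(y_n)$ converges, and so do the averages. □

**Theorem 5.2.** *There are maximal monotone operators $\widehat M,\widehat N$ on $\mathbb R^4$, and an initial point, such that $0\in\widehat M0\cap\widehat N0$, the closure of $\widehat M+\widehat N$ is the subdifferential of a closed proper convex function, and for every $\gamma\in\mathcal G$ the cluster set of the averages is a circle of positive radius.*

*Proof.* Let $M$ be the operator constructed in Theorem 4.4 for $C=\{z\ge0\}\subset\mathbb R^3$, $D=e^\perp$, $\bar x=0$, and $\Sigma$ the unit circle of $D$. By Lemma 2.1, the iterates issued from $X_0$ are bounded by some $\rho$ independent of $\gamma$. The function
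$$\omega(z)=\sum_{j\ge1}2^{1-j}\min(\rho,t_jz)$$
is bounded and continuous on $\mathbb R_+$, and $\omega(0)=0$.

Let $G_1=\{(x,p)\in\operatorname{gph}M:\|x\|\le\rho\}$. We claim that
$$\|P_0p\|\le\omega(z)\qquad\text{for all }(x,p)\in G_1.\tag{10}$$
On the open set $\{z>0\}$, the monotone operator $M$ coincides with its continuous selection $F$, so (9) applies. By Claim 4.6, only $x=0$ remains. If $p\in M0$, then
$$\langle p,s+ze\rangle\le\langle F(s+ze),s+ze\rangle\le\rho\,\omega(z)\qquad(\|s\|\le\rho,\ z>0).$$
Letting $z\downarrow0$ gives $P_0p=0$. This proves (10).

Write $\mathbb R^4=\mathbb R^3\oplus\mathbb Rf$, with $f$ a unit vector. For $a\in D$ and $\eta\ne0$, choose $\beta(a,\eta)$ so large that
$$\eta^2+\beta(a,\eta)z\ge\|a\|\,\omega(z)\qquad\text{for all }z\ge0.$$
The set
$$G_2=\{(a+\eta f,\ \eta f-\beta(a,\eta)e):a\in D,\ \eta\ne0\}$$
is monotone. For $(x,p)\in G_1$ we have $\langle p,x\rangle\ge0$, so (10) gives, with $\beta=\beta(a,\eta)$,
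$$\langle p-\eta f+\beta e,\ x-a-\eta f\rangle=\langle p,x\rangle-\langle p,a\rangle+\eta^2+\beta z\ge0.$$
Thus $G_1\cup G_2$ is monotone. Let $\widehat M$ be a maximal monotone extension of it, and let $\widehat N=\mathcal N_{D\oplus\mathbb Rf}$.

Define $\varphi(a+\eta f)=\eta^2/2$ on $D\oplus\mathbb Rf$, and $\varphi=+\infty$ elsewhere. The graph of $\widehat M+\widehat N$ contains all points $(a+\eta f,\eta f+\lambda e)$ with $\eta\neq0$ and $\lambda\in\mathbb R$. Its closure is monotone and contains the graph of the maximal operator $\partial\varphi$, so the two coincide.

Finally, the sequences generated by $(M,\mathcal N_D)$ from $X_0$ also satisfy $(\mathcal A)$ for $(\widehat M,\widehat N)$. Since the iterates are uniquely determined, the conclusion follows. □

### 5.2. Linear operators

**Theorem 5.3.** *Let $\mathcal X$ be separable and infinite-dimensional. There are a densely defined skew-adjoint operator $\Theta$ and an orthogonal projection $P$ with two-dimensional kernel such that*
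$$M=P+\Theta,\qquad N=-\Theta$$
*have the following property. For every $\gamma\in\mathcal G$, the initial points for which the averages converge weakly form a proper closed subspace of $\mathcal X^2$.*

Here $\overline{M+N}=P$ and $0\in S$. Chernoff's theorem [7] gives $(J^N_{t/n}J^M_{t/n})^n\to e^{-tP}$ strongly, so the splitting is consistent on bounded time intervals.

*Proof.* Let $E$ be a plane and $P$ the projection on $E^\perp$. Let $(e_i,f_i)_{i\ge1}$ be an orthonormal basis of $E^\perp$. The nodes of depth $k$ are the pairs $(P+\Theta_k,-\Theta_k)$, where
$$\Theta_k=\sum_{j=1}^kt_j\,g_j\wedge f_{i_j},\qquad g_j=e_{i_j}-\varepsilon_jv_j.$$
Here $i_1<i_2<\cdots$, $t_j>0$, $0<\varepsilon_j\le2^{-j}$, and the $v_j$ are unit vectors of $E$.

We verify the conditions of Lemma 4.2. Given a node and a line $L\subset E$, let $v\in E$ be a unit vector orthogonal to $L$. For $i>i_k$ and $0<\varepsilon\le2^{-k-1}$, put
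$$g=e_i-\varepsilon v,\qquad Z=g\wedge f_i,\qquad W=\{g,f_i\}^\perp,$$
$$\pi^t=(P+\Theta_k+tZ,\ -\Theta_k-tZ),\qquad \pi^\infty=(P+\Theta_k+\mathcal N_W,\ -\Theta_k+\mathcal N_W).$$
As $i\to\infty$ and $\varepsilon\to0$, the projection on $W$ tends strongly to the identity. Hence $\pi^\infty$ tends to the given node, and we can fix $i,\varepsilon$ with $\pi^\infty\in U$.

The operator $Z$ vanishes on $W$ and is invertible on $W^\perp$. Let $T$ be bounded and linear, $x\in W$ and $\zeta\in W^\perp$. The points $x^t=x\pm t^{-1}Z^{-1}\zeta$ satisfy $x^t\to x$ and $(T\pm tZ)x^t\to Tx+\zeta$. Therefore $\pi^t\to\pi^\infty$.

For $a\in L$ we have $Pa=Za=0$, so $\Theta_ka$ is a multiplier at $a$ for every $\pi^t$. This gives (a) with $\beta=2\|\Theta_k\|$.

For $\pi^\infty$, estimate (3) gives $\sum\gamma_n\|Px_n\|^2<\infty$. Since $x_n\in W$ for $n\geq1$, we have $\varepsilon|\langle v,x_n\rangle|=|\langle e_i,x_n\rangle|\le\|Px_n\|$. Hence $d(x_n,L)^2\le(1+\varepsilon^{-2})\|Px_n\|^2$, and (b) holds.

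Apply Proposition 3.2 with $\Sigma$ the unit circle of $E$ and $X_0=\{(u_0,u_0)\}$. It remains to identify the limit of the branch.

Let $\mathcal X_2$ be the closed span of the $f_i$, and let $\mathcal X_1=\mathcal X_2^\perp$. Define $\Lambda_0:\operatorname{span}\{f_i\}\to\mathcal X_1$ by $\Lambda_0f_{i_j}=t_jg_j$, and $\Lambda_0f_i=0$ for the other indices. Its adjoint is
$$\Lambda x=\sum_jt_j\langle g_j,x\rangle f_{i_j},$$
with maximal domain in $\mathcal X_1$. This domain contains all the $e_i$ and all the vectors $a+\sum_j\varepsilon_j\langle v_j,a\rangle e_{i_j}$ with $a\in E$. It is thus dense, and $\Lambda^*$ is the closure of $\Lambda_0$.

Consequently $\Theta(x+x')=\Lambda x-\Lambda^*x'$, for $x\in\operatorname{dom}\Lambda$ and $x'\in\operatorname{dom}\Lambda^*$, defines a skew-adjoint operator. The space $\operatorname{dom}\Lambda\oplus\operatorname{span}\{f_i\}$ is a core for $\Theta$, and $\Theta_k\to\Theta$ pointwise on it. The limit of the branch is therefore $(P+\Theta,-\Theta)$.

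The averages depend linearly on the initial point, with uniformly bounded norms by Lemma 2.1. So the initial points giving weak convergence form a closed subspace. It does not contain $(u_0,u_0)$. □

## 6. The closed range condition. Application to domain decomposition

### 6.1. Necessity of closedness

We return to general $A,B$, with $\alpha,\nu>0$. When the range is not closed, a small perturbation can destroy ergodic convergence without changing the inclusion to be solved.

**Theorem 6.1.** *Assume that $R(A)+R(B)$ is not closed. Let $M_0,N_0$ be bounded, self-adjoint and positive semidefinite, with closed ranges and finite-dimensional kernels. Assume that $E=\mathcal V\cap\ker\mathbf M_0$ is two-dimensional and that $(x,y)\mapsto Ax$ is injective on $E$. Then there are skew operators $\Theta_1,\Theta_2$, of rank at most $4$ and arbitrarily small norm, such that $M=M_0+\Theta_1$ and $N=N_0+\Theta_2$ satisfy:*

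*(i) $\mathbf T=\mathbf M_0+\mathcal N_{\mathcal V}$, so that $\mathbf T$ is maximal and $\mathbf T^{-1}0=E$;*

*(ii) for some initial point and every $\gamma\in\mathcal G$, the iterates and their averages are relatively compact, and their cluster set is an ellipse $\{\mathbf a\in E:Q(\mathbf a)=r^2\}$ with $r>0$.*

*Proof.* The form of $\mathbf M_0$ is coercive on $(\ker\mathbf M_0)^\perp$. The restriction of $\mathbf A$ to the finite-dimensional space $\ker\mathbf M_0$ has kernel $E$. Hence, for some $\kappa_0$,
$$d(\mathbf x,E)^2\le\kappa_0\big(\langle\mathbf M_0\mathbf x,\mathbf x\rangle+\|\mathbf A\mathbf x\|^2\big).\tag{11}$$
With $\mathbf G(x,y)=(\alpha x+A^*By,\nu y)$, the algorithm reads
$$\mathbf G(\mathbf x_j-\mathbf x_{j-1})+\mathbf A^*\mathbf A\mathbf x_j+\gamma_j\mathbf M\mathbf x_j=0.\tag{12}$$
For $\mathbf a\in\mathcal V$, the number $\langle\mathbf G\mathbf x,\mathbf a\rangle$ is the scalar product of $\mathbf x$ and $\mathbf a$ associated with $Q$. We use Section 3 with $w_n=\mathbf x_n$, in the space $\mathcal X\times\mathcal Y$ with the equivalent norm $Q^{1/2}$.

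Let $\mathcal Z_0=\{Ax:(x,y)\in E\}$, which is a plane. For $\zeta\in\mathcal Z_0$ and $\mathbf p=(p,q)\in R(\mathbf A^*)$, define the block diagonal skew operator
$$\boldsymbol\Theta_{\zeta,\mathbf p}(x,y)=\big((A^*\zeta\wedge p)x,\ (B^*\zeta\wedge q)y\big).$$
If $\mathbf x\in\mathcal V$, then $Ax=By$ and $\langle q,y\rangle=-\langle p,x\rangle$. Therefore
$$\boldsymbol\Theta_{\zeta,\mathbf p}\,\mathbf x=\langle\zeta,Ax\rangle\,\mathbf p-\langle p,x\rangle\,\mathbf A^*\zeta\ \in R(\mathbf A^*)\qquad(\mathbf x\in\mathcal V).\tag{13}$$

The root of the tree is $\mathbf M_0$, and a child is obtained by adding one operator $\boldsymbol\Theta_{\zeta,\mathbf p}$. Let $\mathfrak P$ be the closure of the set of nodes in operator norm. For $\mathbf M\in\mathfrak P$, the operator $\mathbf M-\mathbf M_0$ is block diagonal and skew. By (13) it maps $\mathcal V$ into $\mathcal V^\perp$, which gives (i). Expanding $\zeta$ in a basis of $\mathcal Z_0$ shows that its blocks have rank at most $4$.

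**Claim 6.2.** *This tree satisfies (H).*

*Proof of Claim 6.2.* Fix a node $\mathbf M$, and $L,U,\delta,m$ as in (H). By (13), there is a linear map $\lambda:E\to\mathcal Z$ with $\mathbf M\mathbf a=\mathbf A^*\lambda(\mathbf a)$. Choose a unit vector $\zeta\in\mathcal Z_0$ such that the form $\psi(x,y)=\langle\zeta,Ax\rangle$ on $E$ has kernel $L$. Choose $\varepsilon\in(0,1]$ so small that
$$\mathbf M'=\mathbf M+\varepsilon\boldsymbol\Theta_{\zeta,\mathbf p}\in U$$
for every unit vector $\mathbf p\in R(\mathbf A^*)$. By (13),
$$\mathbf M'\mathbf a=\varepsilon\psi(\mathbf a)\mathbf p+\mathbf A^*\lambda'(\mathbf a),\qquad\|\lambda'(\mathbf a)\|\le(\|\lambda\|+1)\|\mathbf a\|\qquad(\mathbf a\in E).\tag{14}$$
For $\mathbf a\in L$, the vector $\lambda'(\mathbf a)$ is a multiplier. So (2) gives (H1), with a constant depending only on $\mathbf M$.

To obtain (H2), we choose $\mathbf p$ suitably. Below, $\kappa$ denotes constants independent of $\mathbf p$, of $\xi$, and of the integer $T$ introduced later. Decompose the iterates of $\mathbf M'$ as $\mathbf x_j=\mathbf a_j+\mathbf e_j$, where $\mathbf a_j$ is the $Q$-orthogonal projection of $\mathbf x_j$ on $E$. Lemma 2.1 and (11) give
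$$\|\mathbf x_j\|\le\kappa,\qquad\sum_j\gamma_j\|\mathbf e_j\|^2\le\kappa.\tag{15}$$
Test (12) against vectors of $E$. Since $\mathbf M'E\subset\mathcal V^\perp$, we obtain
$$\|\mathbf a_j-\mathbf a_{j-1}\|\le\kappa\gamma_j\|\mathbf e_j\|.\tag{16}$$
Next test (12) against $\mathbf p$ and sum over an interval $I$ of integers. The first term telescopes, and (14) gives
$$\Big|\sum_{j\in I}\gamma_j\psi(\mathbf a_j)\Big|\le\kappa\Big(1+\sum_{j\in I}\gamma_j\|\mathbf e_j\|+|I|\,\|\mathbf A\mathbf p\|\Big).\tag{17}$$

Let $T\ge\sup_n\overline\gamma_n$ be an integer, and choose $n^*$ with $\sum_{m<j\le n^*}\underline\gamma_j\ge2T^4$. Since $R(\mathbf A)$ is not closed, $\mathbf A$ is not bounded below on $\mathcal V^\perp=\overline{R(\mathbf A^*)}$. We can therefore choose the unit vector $\mathbf p\in R(\mathbf A^*)$ with $\|\mathbf A\mathbf p\|\le1/n^*$.

For every $\gamma\in\mathcal G$, the interval $(m,n^*]$ contains $T^3$ disjoint intervals $I$ with $T\le\sum_I\gamma_j\le2T$. By (15), one of them satisfies $\sum_I\gamma_j\|\mathbf e_j\|^2\le\kappa/T^3$. The Cauchy–Schwarz inequality then gives $\sum_I\gamma_j\|\mathbf e_j\|\le\kappa/T$.

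On this interval, $\psi(\mathbf a_j)$ has oscillation at most $\kappa/T$ by (16). Its weighted mean has absolute value at most $\kappa/T$ by (17). Hence $|\psi(\mathbf a_j)|\le\kappa/T$ throughout $I$. Some $l\in I$ also satisfies $\|\mathbf e_l\|\le\kappa/T^2$, and so $d(\mathbf x_l,L)\le\kappa/T$. Taking $T$ large proves (H2). □

Let $\Sigma=\{\mathbf a\in E:Q(\mathbf a)=1\}$ and $X_0=\{u_0\}\subset\Sigma$. The iterates of $\mathbf M_0$ issued from $u_0$ are constant. Proposition 3.2 now gives (ii). □

**Corollary 6.2.** *Let $(\gamma_n)\in l^2\setminus l^1$ and $\dim(R(A)\cap R(B))\ge2$. The averages converge weakly for all bounded linear monotone $M,N$ and all initial points if and only if $R(A)+R(B)$ is closed.*

*Proof.* Sufficiency is contained in Theorem A. For necessity, choose a plane $E\subset\mathcal V$ on which $(x,y)\mapsto Ax$ is injective. Let $E_1\subset\mathcal X$ and $E_2\subset\mathcal Y$ be its coordinate projections. Then $\mathcal V\cap(E_1\times E_2)=E$. Apply Theorem 6.1 with $M_0,N_0$ the orthogonal projections on $E_1^\perp,E_2^\perp$. □

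### 6.2. Neumann problem

As in [2, Section 6], let $\Omega$ be a bounded $C^2$ domain in dimension at least two. Suppose that it is divided into two connected Lipschitz subdomains $\Omega_1,\Omega_2$ with interface $\Gamma$. Given $h\in L^2(\Omega;\mathbb R^2)$ with zero mean, consider the system
$$-\Delta w=h\ \text{ in }\Omega,\qquad\partial w/\partial n=0\ \text{ on }\partial\Omega.$$
Take $\mathcal X=H^1(\Omega_1;\mathbb R^2)$, $\mathcal Y=H^1(\Omega_2;\mathbb R^2)$ and $\mathcal Z=L^2(\Gamma;\mathbb R^2)$, and let $A,B$ be the traces on $\Gamma$. Let $M_0,N_0$ represent the Dirichlet forms of the subdomains. Let $h_1\in\mathcal X$ and $h_2\in\mathcal Y$ represent integration against $h$.

**Corollary 6.3.** *There are skew operators $\Theta_1,\Theta_2$, of rank at most $4$ and arbitrarily small norm, such that*
$$Mu=M_0u+\Theta_1u-h_1,\qquad Nv=N_0v+\Theta_2v-h_2$$
*define the same maximal monotone operator $\mathbf T$ as the Neumann problem, and have the following property. For every $\gamma\in\mathcal G$, the set of initial points whose averages converge weakly is empty or a proper closed affine subspace.*

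*Proof.* The space $R(A)+R(B)=H^{1/2}(\Gamma;\mathbb R^2)$ is not closed in $\mathcal Z$. By the Poincaré–Wirtinger inequality, $M_0$ and $N_0$ have closed ranges, and their kernels consist of constants. Thus $E$ is the plane of pairs of equal constants, on which the trace is injective. Theorem 6.1 applies.

The difference of two sequences generated with the load $h$ is generated by the homogeneous algorithm. For that algorithm, the initial points giving weakly convergent averages form a closed subspace by Lemma 2.1. It is proper by Theorem 6.1 (ii). □

For $\Theta_1=\Theta_2=0$ and $\gamma_n=1/n$, the iterates converge strongly from every initial point, by [2, Theorem 6.1] applied to each component. The perturbations in Corollary 6.3 are nonlocal interface terms that cancel on $H^1(\Omega;\mathbb R^2)$. With the $L^2(\Gamma)$ coupling, ergodic convergence therefore depends on how the operator is distributed between the subdomains, and not only on the boundary value problem.
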